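# FAULT-TOLERANT APPROXIMATION OF SOLUTIONS TO THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent split feasibility problem with multiple output sets in Hilbert spaces when an unknown set of iterations returns arbitrary results, while stored data remain intact. Let $m_n$ be the number of correct iterations minus the number of faulty ones among the first $n$. We construct a method with constant stepsizes and a method with variable stepsizes that needs no operator norms. Whenever $m_n\to\infty$, both converge strongly to the solution nearest to the initial guess, with residual $o(1/m_n)$. Under a Hölder error bound with exponent $\gamma\in(0,1]$, the error in norm is $O(m_n^{-\gamma/(2-\gamma)})$. An iteration uses at most one projection onto each set, and the storage may grow linearly. For deterministic methods, no fixed lower bound on $\liminf m_n$ can replace the condition $m_n\to\infty$, and the order $1/m_n$ is optimal in the worst case, both for the residual and, when $\gamma=1$, for the error in norm.

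**Keywords.** Fault tolerance; Metric projection; Split feasibility problem; Strong convergence.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_N$ be real Hilbert spaces, let $C\subset H$ and $Q_i\subset H_i$ be nonempty closed convex sets, and let $A_i:H\to H_i$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) asks for a point of
$$S=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i). \tag{1.1}$$
The case $N=1$ is the split feasibility problem of Censor and Elfving [6], usually solved by Byrne's CQ method [5]. Reich, Truong and Mai [19] gave weakly and strongly convergent methods for general $N$.

Put $H_0=H$, $Q_0=C$, $A_0=I$, and define the residual
$$r(x)=\Big(\sum_{i=0}^N\operatorname{dist}^2(A_ix,Q_i)\Big)^{1/2}.$$
Xue and Cui [24] studied the Haugazeau-type iteration
$$z_n=x_n-\lambda_n\sum_{i=0}^NA_i^*(I-P_{Q_i})A_ix_n,\qquad x_{n+1}=P_{E_n\cap F_n}x_0, \tag{1.2}$$
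where $E_n=\{z:\langle z_n-z,x_n-z_n\rangle\ge0\}$ and $F_n=\{z:\langle x_n-z,x_0-x_n\rangle\ge0\}$. For $S\neq\emptyset$, they proved strong convergence to $P_Sx_0$, first with stepsizes restricted by the norms $\|A_i\|$ and then with a rule independent of these norms.

Much more is known when the computations are exact. Pang [18] obtained the norm rate $O(n^{-1/2})$ for Haugazeau's method under linear regularity. Barros et al. [2] obtained rates for Halpern-type methods under Hölder error bounds. Accelerated methods such as [8], applied to $r^2$, give residuals $O(1/n)$, and inertia can be combined with strong convergence to the nearest solution [20]. A stochastic Haugazeau method is developed in [16].

We ask what remains true if some iterations return wrong results of arbitrary size, as may happen with an unreliable processor or projection routine. Method (1.2) does not survive a single such fault. Take $H=\mathbb R$, $N=1$, $A_1=I$, $C=Q_1=[1,\infty)$ and $x_0=0$. If $z_0$ is reported as $1+\varepsilon$ with $\varepsilon>0$, the method stays at $1+\varepsilon$.

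One remedy is to repeat every computation and vote. But if an adversary controls a fixed fraction of the iterations, a safe vote must last a fixed fraction of the elapsed time. Then $n$ evaluations yield only $O(\log n)$ steps. Robust online methods [25] have an average error bound containing a term proportional to the fraction of corrupted steps, and this term does not vanish in our situation.

We show that faults need not change either the limit or the order of convergence. Let $K_n$ be the number of faulty iterations among the first $n$, and put $m_n=n-2K_n$. For consistent problems, and without knowing $K_n$, our methods produce points $y_n$ such that
$$m_n\to\infty\quad\Longrightarrow\quad y_n\to P_Sx_0\ \text{ and }\ r(y_n)=o(1/m_n). \tag{1.3}$$
If in addition
$$\operatorname{dist}(x,S)\le\kappa\, r(x)^\gamma \tag{1.4}$$
near $P_Sx_0$, for some $\kappa>0$ and $0<\gamma\le1$, then $\|y_n-P_Sx_0\|=O(m_n^{-\gamma/(2-\gamma)})$.

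In particular, the conclusion of [24] holds with residual $o(1/n)$ whenever $\limsup K_n/n<1/2$. We know of no earlier method with this guarantee. An iteration needs the same projections and operator products as (1.2), plus one more product with each $A_i^*$. The price is reliable storage for up to $n$ primal-dual pairs.

The main point is a condition on a single primal-dual pair that can be checked with one projection onto each set. One step improves this condition, and it gives the required estimates regardless of how the pair was obtained. Several ingredients are known.

- The underlying mapping is that of Chambolle and Pock [7], with the metric of He and Yuan [13].
- The step is Halpern's [12]. See [10, 14] for its $O(1/n)$ analysis through inequalities between consecutive iterates, and [15] for its use with this mapping.
- Our condition is a relative error criterion of Solodov–Svaiter type [21].
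- Backtracking against wrong answers comes from noisy search [11], and the threshold $1/2$ is familiar from searching with lies [1, 22]. Reliable control of unreliable computations, and rollback after failed checks, are used for linear systems in [4, 9].

Section 2 describes the fault model. Section 3 introduces a fixed point problem and the checkable condition. Sections 4 and 5 treat constant and variable stepsizes. Section 6 contains the lower bounds.

## 2. PRELIMINARIES

From now on $S\ne\emptyset$. We fix $x_0\in H$ and write $p=P_Sx_0$ and $d=\|x_0-p\|$. Let
$$G=H_0\times\dots\times H_N,\qquad Q=Q_0\times\dots\times Q_N,\qquad Ax=(A_0x,\dots,A_Nx).$$
Then $r(x)=\operatorname{dist}(Ax,Q)$ and $1\le\|A\|^2\le\sum_{i=0}^N\|A_i\|^2$. The function $r$ is convex and $\|A\|$-Lipschitz, and its zero set is $S$.

**Definition 2.1.** A method proceeds in *rounds*. In each round a *controller* sends a task to a *worker* and receives a reply. The worker may compute one projection onto each $Q_i$, together with operator products and arithmetic.

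In a *correct* round the reply is the prescribed one. In a *faulty* round it is an arbitrary message of the expected format, possibly chosen with full knowledge of the problem and the method. The controller and its memory are reliable, and it is not told which rounds are faulty. If $K_n$ of the first $n$ rounds are faulty, we call $m_n=n-2K_n$ the *margin*.

Our controllers only store, copy and delete vectors and update a few scalars. All vector arithmetic and all tests on vectors are left to the worker.

**Lemma 2.2.** [3] *If $D$ is a nonempty closed convex set, then $\langle x-P_Dx,y-P_Dx\rangle\le0$ for every $x$ and every $y\in D$.*

**Lemma 2.3.** *For every $x\in H$,*
$$\langle x_0-p,x-p\rangle\le d\operatorname{dist}(x,S).$$
*If $\{x_j\}$ is bounded and $r(x_j)\to0$, then $\limsup_j\langle x_0-p,x_j-p\rangle\le0$.*

*Proof.* The first assertion follows from $\langle x_0-p,P_Sx-p\rangle\le0$. Since $r$ is weakly lower semicontinuous, all weak cluster points of $\{x_j\}$ lie in $S$. Lemma 2.2 then gives the second assertion. □

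## 3. A REGULARIZED FIXED POINT PROBLEM

Fix $\tau,\mu>0$ and let $B=\tau A$. For $z=(x,v)\in H\times G$, define $Tz=(x^+,v^+)$ by
$$x^+=\frac{x-B^*v+\mu x_0}{1+\mu},\qquad s=v+B(2x^+-x),\qquad b=\tau P_Q(s/\tau),\qquad v^+=\frac{s-b}{1+\mu}. \tag{3.1}$$
Thus $b=P_{\tau Q}s$. Put $F=I-T$. We use the symmetric bilinear form
$$[(x,v),(\xi,\eta)]=\langle x,\xi\rangle+\langle v,\eta\rangle-\langle x,B^*\eta\rangle-\langle \xi,B^*v\rangle$$
and write $q(z)=[z,z]$. For large $\tau$ this form is indefinite, but the next result still holds.

**Theorem 3.1.** *For all $z,z'\in H\times G$,*
$$q\big((z-2Fz)-(z'-2Fz')\big)\le q(z-z'), \tag{3.2}$$
$$[Fz,Tz-(p,0)]\ge\mu\big(\|Tz-(p,0)\|^2-\langle x_0-p,x^+-p\rangle\big), \tag{3.3}$$
$$\max\{r(x),r(x^+)\}\le(\tau^{-1}+2\|A\|)\|Fz\|+\tau^{-1}\mu\|v^+\|. \tag{3.4}$$

*Proof.* Write $Fz=(f_1,f_2)$. From (3.1),
$$f_1-B^*f_2=B^*v^++\mu(x^+-x_0),\qquad f_2-Bf_1=b-Bx^++\mu v^+. \tag{3.5}$$
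Let $b'$ and $v'^+$ correspond to $z'$. By (3.5) and Lemma 2.2,
$$[Fz-Fz',Tz-Tz']=\langle b-b',v^+-v'^+\rangle+\mu\|Tz-Tz'\|^2\ge0.$$
The left side of (3.2) equals $q(z-z')-4[Fz-Fz',Tz-Tz']$, so (3.2) follows. Next, (3.5) gives
$$[Fz,Tz-(p,0)]=\langle v^+,b-Bp\rangle+\mu\langle x^+-x_0,x^+-p\rangle+\mu\|v^+\|^2.$$
The first term is nonnegative because $Bp\in\tau Q$. This proves (3.3).

Finally, $\tau r(x^+)\le\|b-Bx^+\|$ and $r(x)\le r(x^+)+\|A\|\|f_1\|$. Together with (3.5), these inequalities give (3.4). □

Now fix an anchor $a\in H$, and write $w=z-(a,0)$.

**Definition 3.2.** For $t>0$, the pair $z=(x,v)$ is a *$t$-certificate* if
$$q(w+2tFz)\le\tfrac14q(w).$$
It is *regular* if $\|B^*\eta\|\le\frac12\|\eta\|$ for all $\eta\in V:=\operatorname{span}\{v,v^+\}$.

Both properties can be decided from (3.1) and the additional product $A^*v^+$. The test for regularity is an eigenvalue problem of size at most two. If $\tau\|A\|\le1/2$, every pair is regular.

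For a regular pair, $|\cdot|:=\sqrt{q(\cdot)}$ is an inner product norm on $H\times V$, and $\|\cdot\|^2\le2|\cdot|^2$ there. This space contains $w$, $Fz$ and $H\times\{0\}$.

Set $t_k=(k+6)/14$ for $k\ge1$, and define
$$U_kz=\frac{1}{1+t_{k+1}}(a,0)+\frac{t_{k+1}}{1+t_{k+1}}(z-2Fz),\qquad k\ge0.$$

**Lemma 3.3.** *The pair $U_0(a,0)$ is a $t_1$-certificate. If $k\ge1$ and $z$ is a regular $t_k$-certificate, then $U_kz$ is a $t_{k+1}$-certificate.*

*Proof.* Put $t'=t_{k+1}$, $z'=U_kz$ and $w'=z'-(a,0)$. Since $(1+t')w'=t'(w-2Fz)$, we have
$$w'+2t'Fz'=t'\big((z-2Fz)-(z'-2Fz')\big).$$
By (3.2),
$$q(w'+2t'Fz')\le t'^2q(z-z'). \tag{3.6}$$
For $k=0$ and $z=(a,0)$, we have $t'=1/2$ and $w'=z'-z$. This proves the first assertion.

Let $k\ge1$ and $t=t_k$. For later use, assume only that $z$ is regular and $|w+2tFz|\le\frac12|w|+\varepsilon$ with $\varepsilon\ge0$. We have
$$(1+t')(z-z')=w+2t'Fz=\frac{t'}t(w+2tFz)-\frac{w}{k+6}.$$
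Hence
$$(1+t')|z-z'|\le\beta|w|+\frac{t'}t\varepsilon,\qquad \beta=\frac12+\frac3{2(k+6)}.$$
Moreover,
$$\beta\Big(t'+\frac12\Big)=\frac{t'}2+\frac14+\frac{3(k+14)}{28(k+6)}\le\frac{1+t'}2.$$
Therefore $(t'+\frac12)|z-z'|\le\frac12|w|+(t'/t)\varepsilon$. Since $|w|\le|w'|+|z-z'|$, we obtain
$$t'|z-z'|\le\tfrac12|w'|+(t'/t)\varepsilon. \tag{3.7}$$
Take $\varepsilon=0$ and combine (3.6) with (3.7). □

The next estimates do not depend on the origin of the certificate.

**Lemma 3.4.** *Let $z=(x,v)$ be a regular $t$-certificate, where $t\ge14$ and $\mu t=32$. Put*
$$E=\|Tz-(p,0)\|,\qquad W=\Big(E^2+\frac3{512}q(w)\Big)^{1/2},\qquad\Gamma=\langle x_0-p,x^+-p\rangle.$$
*Then*
$$W^2\le\frac{\|a-p\|^2}{128}+\Gamma,\qquad\|x-p\|^2\le2W^2,\qquad\max\{r(x),r(x^+)\}\le\Big(\frac{46}\tau+28\|A\|\Big)\frac Wt.$$

*Proof.* Let $h=-2tFz$ and $w^*=(p-a,0)$, so that $|w^*|=\|a-p\|$. We have $Tz-(p,0)=w-w^*-Fz$ and $q(Fz)\ge0$. Multiplying (3.3) by $4t$ therefore gives
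$$2[h,w]\le2[h,w^*]-128(E^2-\Gamma)\le|h|^2+\|a-p\|^2-128(E^2-\Gamma). \tag{3.8}$$
The certificate states that $|w-h|\le\frac12|w|$, that is, $\frac34|w|^2+|h|^2\le2[h,w]$. With (3.8), this proves the first estimate.

The certificate also gives $|h|\le\frac32|w|$. Consequently,
$$\|Fz\|^2\le\frac{|h|^2}{2t^2}\le\frac{9|w|^2}{8t^2}=\frac{192}{t^2}(W^2-E^2).$$
As $t\ge14$, we get $\|x-p\|^2\le2E^2+2\|Fz\|^2\le2W^2$. The last estimate follows from (3.4), because $\|Fz\|\le14W/t$ and $\mu\|v^+\|\le32W/t$. □

## 4. A METHOD WITH CONSTANT STEPSIZES

The controller keeps a stack of pairs that are claimed to be certificates. Each round checks the top pair and then removes it or builds on it. Put $\ell_j=4^{j+3}$ for $j\ge0$.

**Algorithm 4.1.** Choose $\tau>0$ and set $u_0=x_0$. Stage $j=1,2,\dots$ uses
$$\ell=\ell_j,\qquad a=u_{j-1},\qquad\mu=32/t_\ell,$$
and starts with an empty stack. An entry at position $k\ge1$ is called *valid* if it is a $t_{\min\{k,\ell\}}$-certificate. Repeat the following round.

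1. The controller sends the stage parameters, the height $k$ of the stack and its top entry $z$. If $k=0$, it sends $z=(a,0)$.
2. The worker replies "reject" if $k\ge1$ and $z$ is not valid. Otherwise it replies $U_kz$ if $k<\ell$, and $z$ if $k\ge\ell$.
3. On "reject", the controller removes the top entry, if there is one. On any other reply, it pushes that reply if $k\le\ell$, and pushes its own copy of the top entry if $k>\ell$.

The stage ends when the height reaches $3\ell$. Its result $u_j$ is the first component of the top entry, and its stack is then discarded. The output after round $n$ is $y_n=u_{j(n)}$, where $j(n)$ is the number of completed stages.

**Theorem 4.2.** *Let the SFPMOS be consistent and let $0<\tau\le1/(2\|A\|)$. Algorithm 4.1 has the following properties.*

(i) *If $m_n\to\infty$, then $y_n\to P_Sx_0$ strongly and $r(y_n)=o(1/m_n)$.*

(ii) *If in addition (1.4) holds near $p$, then $\|y_n-p\|=O(m_n^{-\theta})$, where $\theta=\gamma/(2-\gamma)$.*

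(iii) *If $m_n\ge0$ for all $n$, then $m_nr(y_n)\le c\,d/\tau$ for all $n$, with an absolute constant $c$. If moreover (1.4) holds for $\|x-p\|\le2d$, then $m_n^\theta\|y_n-p\|$ is bounded by a constant depending only on $\tau,d,\kappa,\gamma$.*

We first isolate the counting argument.

**Lemma 4.3.** *For all $n$, we have $m_n<16\ell_{j(n)}$. If a stage ends in a round $n$ with $m_n\ge0$, then its final top entry is valid.*

*Proof.* We use only two properties of validity.

(P1) A correct round removes an invalid entry or pushes a valid one.

(P2) If the top entry of a full stack is invalid, then so are all its entries above position $\ell$.

Property (P1) follows from Lemma 3.3, since all pairs are regular. Property (P2) holds because the entries in question are identical.

Let $\Phi_n$ be the number of valid entries minus the number of invalid entries after round $n$. Here we count the current stack and the final stacks of all completed stages, each with its own parameters. A correct round increases $\Phi_n$ by one, and a faulty round decreases it by at most one. Hence $\Phi_n\ge m_n$. With $j=j(n)$, it follows that
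$$m_n\le3(\ell_1+\dots+\ell_{j+1})<16\ell_j.$$

Suppose that stage $j$ ends in round $n$ with an invalid top entry. By (P2), its top $2\ell_j$ entries are invalid. The number of all other counted entries is
$$\ell_j+3(\ell_1+\dots+\ell_{j-1})<2\ell_j.$$
Thus $m_n\le\Phi_n<0$. □

*Proof of Theorem 4.2.* (i) By Lemma 4.3, every stage ends, and all sufficiently late stages end with a regular $t_{\ell_j}$-certificate. Let $W_j,\Gamma_j,x_j^+$ be the corresponding quantities in Lemma 3.4, which applies because $t_{\ell_j}\ge\ell_j/14>14$. Put $\Lambda=14(46/\tau+28\|A\|)$. For all large $j$,
$$\|x_j^+-p\|\le W_j,\qquad\|u_j-p\|^2\le2W_j^2,\qquad\max\{r(u_j),r(x_j^+)\}\le\Lambda W_j/\ell_j. \tag{4.1}$$
Since the anchor of stage $j$ is $u_{j-1}$, we also have
$$W_j^2\le\tfrac1{64}W_{j-1}^2+\Gamma_j. \tag{4.2}$$
From $\Gamma_j\le dW_j\le\frac12(d^2+W_j^2)$, we obtain
$$W_j^2\le\tfrac1{32}W_{j-1}^2+d^2. \tag{4.3}$$
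Thus $\{W_j\}$ and $\{x_j^+\}$ are bounded, and $r(x_j^+)\to0$. Lemma 2.3 gives $\limsup\Gamma_j\le0$, and (4.2) then forces $W_j\to0$. By (4.1) and Lemma 4.3, we conclude that $y_n\to p$ and
$$m_nr(y_n)\le16\Lambda W_{j(n)}\to0.$$

(ii) For large $j$, inequality (1.4) applies to $x_j^+$. Lemma 2.3 and Young's inequality give
$$\Gamma_j\le d\kappa(\Lambda W_j/\ell_j)^\gamma\le\tfrac12W_j^2+c_1\ell_j^{-2\theta},$$
where $c_1$ depends only on $d,\kappa,\Lambda,\gamma$. Insert this into (4.2). Since $\ell_j=4\ell_{j-1}$ and $\theta\le1$, we get
$$\ell_j^{2\theta}W_j^2\le\tfrac12\ell_{j-1}^{2\theta}W_{j-1}^2+2c_1. \tag{4.4}$$
Hence $W_j=O(\ell_j^{-\theta})$. Now use (4.1) and $m_n<16\ell_{j(n)}$.

(iii) In this case every completed stage ends with a valid entry. Set $W_0=d$. The bounds for $u_j$ in (4.1) then hold also for $j=0$, and (4.2) and (4.3) hold for every completed stage. By induction, $W_j\le2d$. Since $\Lambda\le840/\tau$, the first assertion follows. All points $x_j^+$ lie within $2d$ of $p$. Under the additional hypothesis, (4.4) therefore holds from $j=1$ on, which proves the second assertion. □

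With constant stepsizes, even the correct rounds need not use exact projections.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, suppose that a correct round of stage $j$ computes $P_Q$ with an error of norm at most $\delta=\ell_j^{-3}$, its other operations being exact. At position $k\ge1$, put $t=t_{\min\{k,\ell\}}$ and*
$$D_k(z)=|w+2tFz|-\tfrac12|w|.$$
*Let the worker reject precisely when its computed value of $D_k(z)$ exceeds $(14k+2)t\delta$. Then assertions (i) and (ii) remain true.*

*Proof.* Here $|\cdot|$ is a norm on all of $H\times G$, and $F$ is nonexpansive in this norm by (3.2). Since $\tau\le1/2$, a correct round computes $Fz$ within $\delta$, $D_k(z)$ within $2t\delta$, and $U_kz$ within $2\delta$.

Call $z$ valid at position $k$ if $D_k(z)\le14kt\delta$. A correct round rejects only invalid entries. If it does not reject, then $D_k(z)\le(14k+4)t\delta$. For $k\ge\ell$, the same pair is then valid at position $k+1$. For $k<\ell$, put $t'=t_{k+1}$. Inequalities (3.6) and (3.7), or the first part of Lemma 3.3 when $k=0$, give
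$$D_{k+1}(U_kz)\le(14k+4)t'\delta.$$
The function $D_{k+1}$ is Lipschitz with constant $\frac32+2t'\le5t'$, so the computed value of $U_kz$ is valid. This proves (P1). Property (P2) holds because the thresholds increase with $k$. Thus Lemma 4.3 applies.

Every sufficiently late stage therefore ends with $|w-h|\le\frac12|w|+\varepsilon$, where $h=-2t_\ell Fz$ and $\varepsilon=42\ell t_\ell\delta=O(1/\ell)$. It follows that
$$\tfrac12|w|^2+|h|^2\le2[h,w]+2\varepsilon^2.$$
Redefine $W^2=E^2+|w|^2/256+\varepsilon^2$. By (3.8),
$$W^2\le\|a-p\|^2/128+\Gamma+2\varepsilon^2.$$
Also $|h|\le\frac32|w|+\varepsilon$, so $\|Fz\|=O(W/\ell)$. Hence, for large $j$, (4.1) holds with another constant $\Lambda$, and (4.2) holds with an added term $O(\ell_j^{-2})$. This term is $O(\ell_j^{-2\theta})$ and tends to zero, so the proofs of (i) and (ii) go through. □

## 5. A METHOD WITH VARIABLE STEPSIZES

Theorem 4.2 requires a bound on $\|A\|$. Ordinary stepsize reduction is unsafe, since false reports could drive the stepsize to zero. We therefore require a checkable reason for every reduction. An *alarm* is a stack entry consisting of a vector $\eta\in G$. It claims that $\tau\|A^*\eta\|>\frac12\|\eta\|$.

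**Algorithm 5.1.** Set $u_0=x_0$ and $\tau_1=1/2$. Run stage $j$ of Algorithm 4.1 with $\tau=\tau_j$, allowing pairs and alarms as entries, with the following changes.

1. An alarm is valid if its claim is true. A pair at position $k\le\ell$ is valid if it is a $t_k$-certificate. A pair at position $k>\ell$ is valid if it is a regular $t_\ell$-certificate.
2. For $k=0$, the worker replies $U_0(a,0)$. For $k\ge1$, it rejects an invalid entry and returns a valid alarm unchanged. For a valid regular pair, it replies as in Algorithm 4.1. For a valid pair that is not regular, it returns a valid alarm $\eta\in\operatorname{span}\{v,v^+\}$.
3. If the stage ends with a pair, define $u_j$ as before and keep $\tau_{j+1}=\tau_j$. If it ends with an alarm, set $u_j=u_{j-1}$ and $\tau_{j+1}=\tau_j/2$.

The controller handles the stack as before, and $y_n=u_{j(n)}$. A round still uses at most one projection onto each set, one product with each $A_i$, and two products with each $A_i^*$. No information about $\|A_i\|$, $d$, $\kappa$, $\gamma$ or the faults is required.

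**Theorem 5.2.** *Let the SFPMOS be consistent, and let the correct rounds be exact. If $m_n\to\infty$, then the outputs of Algorithm 5.1 converge strongly to $P_Sx_0$, and $r(y_n)=o(1/m_n)$. If in addition (1.4) holds near $P_Sx_0$, then*
$$\|y_n-P_Sx_0\|=O\big(m_n^{-\gamma/(2-\gamma)}\big).$$

*Proof.* We check (P1). A correct round removes an invalid top entry. On an empty stack it pushes a valid pair, because the first part of Lemma 3.3 needs no regularity. From a valid alarm, or from a valid pair that is not regular, it produces a valid alarm. From a valid regular pair it produces a valid pair, by Lemma 3.3 if $k<\ell$ and by definition if $k\ge\ell$.

Property (P2) holds because the entries above position $\ell$ are identical and have the same criterion of validity. Hence Lemma 4.3 applies. Every stage ends, and all but finitely many end with a valid entry.

A valid alarm in stage $j$ implies $\tau_j>1/(2\|A\|)$. The stepsize never increases, and it is halved whenever a stage ends with an alarm. Thus only finitely many stages end with an alarm.

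From some stage on, $\tau_j$ is therefore a fixed positive number and every stage ends with a regular $t_{\ell_j}$-certificate. Lemma 3.4 requires no bound on $\tau\|A\|$. So (4.1) and (4.2) hold for all large $j$, and the proofs of Theorem 4.2 (i) and (ii) apply. □

**Corollary 5.3.** *If $\limsup K_n/n<1/2$, then the conclusions of Theorem 5.2 hold with $n$ in place of $m_n$. In particular, they hold almost surely if the rounds are faulty independently with a common probability less than $1/2$, whatever the faulty replies are.*

*Proof.* In the first case, $\liminf m_n/n>0$. The second case reduces to the first by the strong law of large numbers. □

## 6. SHARPNESS OF THE RESULTS

Consider any deterministic method as in Definition 2.1 that learns about the sets only through projections. It may know the operators, and its controller may perform arbitrary computations. We use the resisting oracle technique [17], with a chain divided between two oracles as in [23].

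**Theorem 6.1.** *Let $H=H_1$ be infinite-dimensional, $N=1$, $A_1=I$, and let $m\ge1$ be an integer. For every such method, there are two consistent problems with the same $x_0$, and faults for each, that lead to the same output sequence and satisfy*
$$m_n=n\quad(n\le m),\qquad|m_n-m|\le1\quad(n\ge m).$$
*The problems can be chosen to have either one of the following properties.*

(a) *Both have $d=1$, and every point of $H$ has residual at least $1/(5m)$ in one of them.*

(b) *Both have $d\le2$ and satisfy $\operatorname{dist}(x,S)\le\sqrt2\,r(x)$ on $H$, and their nearest solutions are at least $1/(6m)$ apart.*

*Proof.* Let $M=4m$ and $\alpha>0$. Given orthonormal vectors $e_1,\dots,e_M$ and a vector $\xi$, write $\xi_i=\langle\xi,e_i\rangle$ and $\xi_0=\alpha$. Define the affine sets
$$C'=\{\xi:\xi_i=\xi_{i-1}\text{ for odd }i\le M\},\qquad Q'=\{\xi:\xi_i=\xi_{i-1}\text{ for even }i,\ 2\le i\le M\}.$$
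Their common point of least norm is $p'=\alpha\sum_ie_i$. Within each set, the equations involve disjoint groups of coordinates. Hence
$$\operatorname{dist}^2(\xi,C')+\operatorname{dist}^2(\xi,Q')\ge\frac12\sum_{i=1}^M(\xi_i-\xi_{i-1})^2. \tag{6.1}$$

The first $m$ rounds contain at most $2m$ projection queries. At the $i$th query, choose $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the first $i$ query points. After round $m$, choose the remaining vectors orthogonal to all query points so far. The exact answer to the $i$th query then depends only on that query and $e_1,\dots,e_i$.

Form a second pair of sets by replacing $e_i$ with $-e_i$ for all $i>2m$. The first $m$ rounds are correct for both pairs. Answer the later rounds alternately according to the first and the second pair. For each pair, regard the later rounds answered according to the other as faulty. This gives the stated margins and identical outputs.

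(a) Take $C=C'$, $Q_1=Q'$, $x_0=0$ and $\alpha=M^{-1/2}$, so that $d=1$. Note that
$$(\xi_{2m+1}-\xi_{2m})^2+(\xi_{2m+1}+\xi_{2m})^2\ge2\xi_{2m}^2.$$
By (6.1) and the Cauchy–Schwarz inequality, the mean of the two squared residuals at $\xi$ is at least
$$\frac12\Big(\sum_{i=1}^{2m}(\xi_i-\xi_{i-1})^2+\xi_{2m}^2\Big)\ge\frac{\alpha^2}{2(2m+1)}\ge\frac1{24m^2}.$$

(b) Write $H=H'\times\mathbb R$ and carry out the construction in $H'$, with $\alpha=1/(2M^{3/2})$. Take $x_0=(0,-1)$ and
$$C=\{(\xi,s):s\ge\operatorname{dist}(\xi,C')\},\qquad Q_1=\{(\xi,s):s\ge\operatorname{dist}(\xi,Q')\}.$$
Each set is the orthogonal sum of an affine set and a second-order cone. The projection of $(\xi,s)$ onto it is therefore determined by $(\xi,s)$ and by $P_{C'}\xi$ or $P_{Q'}\xi$, respectively. So the preceding construction applies.

Let $g$ be the maximum of the two distance functions. Then $S$ is the epigraph of $g$. Both distance functions are $1$-Lipschitz, so
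$$\operatorname{dist}((\xi,s),S)\le\max\{g(\xi)-s,0\}\le\sqrt2\,r(\xi,s).$$
By (6.1), $|\alpha-\xi_i|\le2\sqrt M\,g(\xi)$ for every $i$. Thus, for $(\xi,s)\in S$,
$$\langle p',p'-\xi\rangle\le2\alpha M^{3/2}g(\xi)\le s.$$
This is the variational inequality characterizing $P_Sx_0=(p',0)$. In particular, $d\le2$. The same argument applies to the second problem, and the distance between the two nearest solutions is
$$2\alpha\sqrt{2m}=\frac1{4\sqrt2\,m}\ge\frac1{6m}.\qquad □$$

By (b), no deterministic method converges to the nearest solution under the sole assumption $\liminf m_n\ge m-1$, however large $m$ is. The margins in Theorem 6.1 are nonnegative. Hence the uniform bounds of Theorem 4.2 (iii) have the optimal order in $m_n$ for the residual and, when $\gamma=1$, for the error in norm. We do not claim that the norm rate for $\gamma<1$ or the amount of storage is optimal.

## REFERENCES

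[1] J.A. Aslam, A. Dhagat, Searching in the presence of linearly bounded errors, Proc. 23rd ACM STOC (1991), 486–493.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[4] P.G. Bridges, K.B. Ferreira, M.A. Heroux, M. Hoemmen, Fault-tolerant linear solvers via selective reliability, arXiv:1206.1390.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[7] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011), 120–145.

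[8] Y. Chen, G. Lan, Y. Ouyang, W. Zhang, Fast bundle-level type methods for unconstrained and ball-constrained convex optimization, arXiv:1412.2128.

[9] Z. Chen, Online-ABFT: an online algorithm based fault tolerance scheme for soft error detection in iterative methods, Proc. ACM PPoPP (2013), 167–176.

[10] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. COLT (2020).

[11] U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994), 1001–1018.

[12] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[13] B. He, X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, SIAM J. Imaging Sci. 5 (2012), 119–149.

[14] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405–418.

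[15] H. Lu, J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.

[16] J.I. Madariaga, An abstract stochastic Haugazeau method for best approximation, arXiv:2603.00891.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[19] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020), 2335–2353.

[20] Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145.

[21] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.

[22] J. Spencer, P. Winkler, Three thresholds for a liar, Combin. Probab. Comput. 1 (1992), 81–93.

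[23] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

[24] L. Xue, H. Cui, Approximation of solutions to the SFPMOS problem, J. Nonlinear Funct. Anal. 2022 (2022), Article 33.

[25] J. Zhang, A. Cutkosky, Unconstrained robust online convex optimization, Proc. ICML (2025).
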